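\documentclass[12pt, reqno]{amsart}
\usepackage{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

\title[The Gaussian threshold for Pfaffian point processes]{The Gaussian threshold for Pfaffian point processes in derived form}
\author{Claude}
\date{Autonomous unpublished manuscript}

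\begin{document}

\begin{abstract}
We consider Pfaffian point processes on the line whose matrix kernel is derived from one real function by differentiation. Such a kernel has a jump parameter $\kappa$ on the diagonal. For $\kappa\geqslant\frac12$, we prove that the linear statistic of every bounded, compactly supported real function $f$ obeys a Berry--Esseen bound of order $\kappa\|f\|_\infty/\sqrt{\Var}$, with no decay or spectral assumption. For each $0\leqslant\kappa<\frac12$, we construct processes whose interval counts have diverging variance and a non-Gaussian limit. We also show that, up to scaling, $\mathrm{Sine}_1$ is the only stationary process of this form with $\kappa\geqslant\frac12$, positive intensity and sublinear number variance.
\end{abstract}

\maketitle

\section{introduction}

For a determinantal point process with a Hermitian kernel, the number of points in a set is asymptotically Gaussian as soon as its variance diverges. This theorem of Costin and Lebowitz \cite{CL} and Soshnikov \cite{So1} requires no estimate on the kernel, because the existence of the process already forces the spectrum into $[0,1]$.

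The Pfaffian processes that occur in random matrix theory and in reacting particle systems usually have kernels that are not self-adjoint, so this argument is unavailable. Most examples on the line, however, have kernels of one particular shape. We determine when the Costin--Lebowitz--Soshnikov theorem holds for all kernels of that shape.

We first fix notation. Let $X\subset\R$ be an open interval and let $\PP$ be a point process on $X$. We write $\#_B$ for the number of points in $B$,
\[
S_f(\xi)=\sum_{x\in\xi}f(x)
\]
for the linear statistic of $f$, and $c_n(S_f)$ for its $n$-th cumulant. The process is Pfaffian if its correlation functions with respect to Lebesgue measure are
\[
\rho_k(x_1,\dots,x_k)=\Pf\big[\KK(x_i,x_j)\big]_{i,j=1}^k
\]
for a $2\times2$ matrix kernel satisfying $\KK(y,x)=-\KK(x,y)^T$. Put $Z=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$.

\begin{definition}\label{def}
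Let $R$ be a real function on $\{(x,y)\in X^2:x\leqslant y\}$ such that $R$, $\partial_xR$, $\partial_yR$ and $\partial_x\partial_yR$ are continuous up to the diagonal, and $R(x,x)$ is a constant $\kappa\geqslant0$. The kernel \emph{derived} from $R$ is given by
\[
\KK(x,y)=\begin{pmatrix}R&-\partial_yR\\-\partial_xR&\partial_x\partial_yR\end{pmatrix}(x,y)\quad(x<y),\qquad \KK(x,x)=-\partial_yR(x,x)\,Z .
\]
We denote by $\D_\kappa$ the class of all Pfaffian point processes having such a kernel.
\end{definition}

For $\kappa>0$ this is, with slightly weaker smoothness, the derived form of FitzGerald, Tribe and Zaboronski \cite{FTZ}. With $IS(x)=\int_0^x\frac{\sin\pi t}{\pi t}\,dt$, the $\mathrm{Sine}_1$ and $\mathrm{Sine}_4$ processes correspond respectively to
\[
R(x,y)=\tfrac12-IS(y-x),\qquad R(x,y)=-\tfrac12IS(y-x).
\]
The class $\D_{1/2}$ also contains the GOE and the real eigenvalues of real Ginibre, elliptic and truncated orthogonal matrices, and of products of Ginibre or truncated orthogonal matrices; see \cite[Section 1.2]{FS}. (Here the size is even, and a singular weight is removed by an increasing change of variable.) It contains the real zeros of the Gaussian power series \cite{MS}. Brownian particles that annihilate on collision with probability $\theta$, and otherwise coalesce, give $\kappa=1/(1+\theta)$ for deterministic initial conditions \cite{TZ,GPTZ,FTZ}. These examples fill the interval $[\frac12,1]$.

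The existing general central limit theorems (CLTs) for Pfaffian processes need additional information on the kernel. Kargin \cite{Ka} assumes that it has finite rank and spectrum in $[0,1]$. Wang and Xu \cite{WX}, whose paper is our starting point, assume a finite-rank commutator property (FRCP), together with bounds on operator norms, trace norms and certain inner products. Their property is closely tied to Definition~\ref{def}. Write $Z^{-1}\KK=\left(\begin{smallmatrix}A&D\\B&A^\dag\end{smallmatrix}\right)$ as an operator on a compact interval. Integration by parts shows that $A^\dag B-BA$ and $DB-A^2+2\kappa A$ have finite rank. Thus $\kappa=\frac12$ and $\kappa=0$ give the two cases $\lambda=1$ and $\lambda=\frac12$ of FRCP.

Particular models have been treated by other means. Decay of correlations is used by FitzGerald and Simm \cite{FS} for real eigenvalues, and by Glinyanaya and Fomichov \cite{GF} and \'Sniady \cite{Sn} for coalescing particles. For $\beta=1$ ensembles, the zeros of the generating function can be located using Purbhoo's theorem on total nonnegativity \cite{Pu}. Nikeghbali \cite{Ni} proves that half-line counts in all $\beta$-ensembles are sums of independent Bernoulli variables.

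Our first result is that for $\kappa\geqslant\frac12$ the existence of the process is enough.

\begin{theorem}\label{Th1}
Let $\kappa\geqslant\frac12$ and $\PP\in\D_\kappa$. For every bounded measurable $f:X\to\R$ with compact support,
\begin{equation}\label{cum}
|c_n(S_f)|\leqslant\frac{(n-1)\,n!}{2}\,\big(4\kappa\|f\|_\infty\big)^{n-2}\Var(S_f),\qquad n\geqslant3 .
\end{equation}
If $\Var(S_f)>0$, then
\begin{equation}\label{BE}
\sup_{t\in\R}\Big|\PP\Big(\frac{S_f-\E S_f}{\sqrt{\Var(S_f)}}\leqslant t\Big)-\Phi(t)\Big|\leqslant\frac{C\kappa\|f\|_\infty}{\sqrt{\Var(S_f)}},
\end{equation}
where $\Phi$ is the standard normal distribution function and $C$ is an absolute constant.
\end{theorem}

For fixed $\kappa\geqslant\frac12$, the CLT therefore holds along any sequence of processes and test functions with $\Var(S_f)/\|f\|_\infty^2\to\infty$. For counts the rate in \eqref{BE} has the optimal order, since counts are integers. In particular, hypotheses (ii)--(iv) of \cite[Theorem 1.2]{WX} are unnecessary in $\D_{1/2}$. They cannot all be dropped in $\D_0$, and in fact $\frac12$ is the exact threshold.

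\begin{theorem}\label{Th2}
Let $0\leqslant\kappa<\frac12$. There are processes $\PP_n\in\D_\kappa$ and compact intervals $I_n$ such that $\Var(\#_{I_n})\to\infty$ and $\E\#_{I_n}=O(\Var(\#_{I_n}))$, while
\[
\frac{\#_{I_n}-\E\#_{I_n}}{\sqrt{\Var(\#_{I_n})}}
\]
converges in distribution to a non-Gaussian law.
\end{theorem}

For stationary processes with $\kappa\geqslant\frac12$, even the divergence of the variance is automatic. Its rate of growth characterizes $\mathrm{Sine}_1$.

\begin{theorem}\label{Th3}
Let $\kappa\geqslant\frac12$, and let $\PP\in\D_\kappa$ be a stationary process on $\R$ with intensity $\rho>0$. Exactly one of the following holds as $L\to\infty$:
\begin{itemize}
\item[(i)] $\Var(\#_{(0,L]})\sim vL$ for some $v>0$;
\item[(ii)] $\kappa=\frac12$, $\PP$ is the $\mathrm{Sine}_1$ process scaled to intensity $\rho$, and $\Var(\#_{(0,L]})=\frac2{\pi^2}\log L+O(1)$.
\end{itemize}
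In both cases, let $\varphi$ be a compactly supported real step function with $\|\varphi\|_2>0$, and put $\varphi_L(x)=\varphi(x/L)$. Then $S_{\varphi_L}$, centered and normalized by its standard deviation, converges in distribution to $N(0,1)$.
\end{theorem}

The proof of Theorem~\ref{Th1} has two steps. We first show that discretized generating functions do not vanish when $\re z_j>1-\frac1{2\kappa}$. Deducing CLTs from zero-free regions is a well-developed method \cite{LPRS,MiS,EF}. However, the results of this kind that need only diverging variance use a zero-free sector around the whole positive axis, and our region contains no such sector when $\kappa>\frac12$. The second step uses instead that the zero-free region survives when the configuration is revealed from left to right. We show that this forces $s^{-1}\log\E e^{sS_f}$ to map an upper half-disc into the closed upper half-plane, which gives \eqref{cum}.

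Section~\ref{S2} proves Theorem~\ref{Th1}, Section~\ref{S3} constructs the examples of Theorem~\ref{Th2}, and Section~\ref{S4} treats stationary processes.

\section{proof of theorem \ref{Th1}}\label{S2}

We use three standard identities for antisymmetric matrices. A subscript denotes a principal submatrix, and the empty Pfaffian is $1$.
\begin{itemize}
\item[(P1)] If $J=\operatorname{diag}(Z,\dots,Z)$, then $\Pf(J+K)=\sum_B\Pf K_B$, where $B$ runs over the unions of pairs $\{2j-1,2j\}$.
\item[(P2)] $\big(\sum_{|A|\text{ even}}\Pf K_A\Pf T_A\big)^2=\det(I-KT)$. This follows by expanding the Pfaffian of $\left(\begin{smallmatrix}K&I\\-I&-T\end{smallmatrix}\right)$.
\item[(P3)] If $K_{12}\neq0$ and $K'$ is the Schur complement of the leading $2\times2$ block, then $\Pf K_{\{1,2\}\cup A}=K_{12}\Pf K'_A$.
\end{itemize}

\subsection{Wick polynomials}
Consider a real signed measure of total mass one on the spins $\sigma_0,\dots,\sigma_n\in\{\pm1\}$, invariant under $\sigma\mapsto-\sigma$. Denote its integral by $\langle\cdot\rangle$. We call it a \emph{Wick measure} if
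\begin{equation}\label{wick}
\langle\sigma_{a_1}\cdots\sigma_{a_{2m}}\rangle=\Pf\big(\langle\sigma_{a_i}\sigma_{a_j}\rangle\big)_{i<j}\qquad\text{whenever }a_1<\dots<a_{2m}.
\end{equation}
Then \eqref{wick} also holds for weakly increasing lists. Indeed, if $a_i=a_{i+1}$, subtracting one of the two rows and columns from the other removes this pair from the Pfaffian.

A real multi-affine polynomial $P(w_1,\dots,w_n)$ with $P(\one)\neq0$ determines a unique invariant signed measure of mass one by
\[
P(w)=P(\one)\Big\langle\prod_{j:\ \sigma_{j-1}\neq\sigma_j}w_j\Big\rangle .
\]
We call $P$ a \emph{Wick polynomial} if this is a Wick measure. For $\varepsilon\in\{\pm1\}^n$ we have
\begin{equation}\label{values}
P(\varepsilon)/P(\one)=\Big\langle\prod_{j:\ \varepsilon_j=-1}\sigma_{j-1}\sigma_j\Big\rangle ,
\end{equation}
so being Wick is a closed condition on these ratios.

\begin{lemma}\label{closure}
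The following operations preserve Wick measures:
\begin{itemize}
\item[(a)] summing out a spin;
\item[(b)] inserting between $\sigma_{j-1}$ and $\sigma_j$ a spin $\sigma$ with weight $\frac12\big(1+\sigma(\alpha\sigma_{j-1}+\beta\sigma_j)\big)$;
\item[(c)] multiplying by $\alpha+\beta\sigma_{j-1}\sigma_j$ and renormalizing, if the new mass is nonzero.
\end{itemize}
Consequently, if $P$ is a Wick polynomial, then so are
\[
P(1,w_2,\dots,w_n),\qquad P(b_1w_1,\dots,b_nw_n),\qquad P(a+bw_1,w_2,\dots,w_n),
\]
provided they do not vanish at $\one$. All parameters here are real.
\end{lemma}

\begin{proof}
Part (a) is clear. In (b), replacing $\sigma$ by either neighbour keeps a list weakly increasing, and both sides of \eqref{wick} are linear under this replacement.

In (c) we may take $\beta=1$. Insert copies of $\sigma_{j-1},\sigma_j$ between the positions $j-1$ and $j$, and add $\alpha$ to the matrix entry joining the two copies. The Pfaffian on $A$ together with the copies equals $\langle(\alpha+\sigma_{j-1}\sigma_j)\prod_{a\in A}\sigma_a\rangle$. The adjacent pair can be moved to the front without changing the sign, and (P3) proves (c).

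The first two substitutions are instances of (a) and (c). Next insert a spin between $\sigma_0$ and $\sigma_1$ with $\beta=1-\alpha$, and sum out $\sigma_0$. This gives the substitution $w_1\mapsto1-\alpha+\alpha w_1$. Composing it with a scaling gives $w_1\mapsto a+bw_1$ when $a+b\neq0$. The remaining parameters, and those for which an intermediate mass vanishes, follow by continuity.
\end{proof}

For a Wick measure, let $K$ be the antisymmetric matrix with $K_{ij}=\langle\sigma_i\sigma_j\rangle$ for $i<j$. The next lemma turns positivity of the measure into a minimum principle.

\begin{lemma}\label{minimum}
Consider a Wick probability measure and $x\in\R^{n+1}$. Put $y=Kx$, $p=y+x$, $r=y-x$, and define $H_0,\dots,H_n$ up to a constant by
\[
H_j-H_{j-1}=r_{j-1}^2-p_j^2 .
\]
Then $p_lr_l\leqslant0$ for some minimizer $l$ of $H$. If every spin configuration has positive probability and $x\neq0$, then $p_lr_l<0$ for every minimizer $l$.
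\end{lemma}

\begin{proof}
Multiplying the spins by independent signs of mean $\eta\in(0,1)$ gives a strictly positive Wick measure with matrix $\eta^2K$. Letting $\eta\to1$, we see that it suffices to prove the second assertion.

For $m\in[-1,1]^{n+1}$ put $M_{ij}=\sgn(j-i)m_im_j$, so that $\Pf M_A=\prod_{a\in A}m_a$ for even $|A|$. By (P2) and strict positivity,
\begin{equation}\label{detpos}
\det(I-KM)=\Big\langle\prod_j(1+m_j\sigma_j)\Big\rangle^2>0 .
\end{equation}
Suppose that $p_lr_l\geqslant0$ at a minimizer $l$, and normalize $H_l=0$. Define $v_{-1},\dots,v_n$ by the consistent relations
\[
v_{j-1}^2=H_j+p_j^2,\qquad v_j^2=H_j+r_j^2,
\]
taking $v_j\geqslant0$ for $j<l$ and $v_j\leqslant0$ for $j\geqslant l$. Then $v_{j-1}^2-v_j^2=4x_jy_j$. Since $\sum_jx_jy_j=0$, it follows that $v_n=-v_{-1}$.

We claim that there are $m_j\in[-1,1]$ with
\begin{equation}\label{mj}
m_j(v_{j-1}+v_j)=2x_j,\qquad v_{j-1}-v_j=2m_jy_j .
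\end{equation}
For $j\neq l$ we have $|v_{j-1}+v_j|\geqslant|p_j|+|r_j|\geqslant2|x_j|$. If $v_{j-1}+v_j\neq0$, the first equation defines $m_j$ and implies the second. Otherwise $v_{j-1},v_j,x_j,y_j$ all vanish, and we take $m_j=0$. For $j=l$ we have $v_{l-1}=|p_l|$ and $v_l=-|r_l|$, and we take for $m_l$ the common sign of $p_l$ and $r_l$.

Summing the second equation of \eqref{mj} gives
\[
(My)_j=\tfrac12m_j\big((v_j-v_n)-(v_{-1}-v_{j-1})\big)=x_j .
\]
Thus $MKx=x$, contrary to \eqref{detpos}.
\end{proof}

We now pass to complex vectors. The following statement is in the spirit of the theorems of Heilmann and Lieb on matchings \cite{HL} and of Purbhoo on minors \cite{Pu}.

\begin{proposition}\label{zerofree}
A Wick polynomial with nonnegative coefficients does not vanish when $\re w_j>0$ for all $j$.
\end{proposition}

\begin{proof}
Let $n\geqslant1$. By the perturbation used above and Hurwitz's theorem, we may assume that the measure is strictly positive. Put $t_j=(1-w_j)/(1+w_j)$, so that $|t_j|<1$. Let $T$ be antisymmetric with $T_{ij}=t_{i+1}\cdots t_j$ for $i<j$. Row and column elimination gives $\Pf T_A=T_{a_1a_2}T_{a_3a_4}\cdots$. Hence $P(w)$ is a nonzero multiple of
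\[
\Big\langle\prod_j(1+t_j\sigma_{j-1}\sigma_j)\Big\rangle=\sum_{|A|\text{ even}}\Pf K_A\Pf T_A .
\]
If $P(w)=0$, then (P2) provides a complex vector $x\neq0$ with $x=Ty$, where $y=Kx$.

Put $y_j^-=\sum_{k<j}T_{kj}y_k$ and $y_j^+=\sum_{k>j}T_{jk}y_k$. Then $x_j=y_j^+-y_j^-$, and
\[
y_j^-=t_j(y_{j-1}^-+y_{j-1}),\qquad y_{j-1}^+=t_j(y_j^++y_j).
\]
Set $u=y^-+y+y^+$, $p=y+x$, $r=y-x$, and $\alpha_j=u_{j-1}+r_{j-1}$, $\beta_j=u_j+p_j$. The recursions and their boundary conditions become
\begin{equation}\label{rec}
u_j-p_j=t_j\alpha_j,\qquad u_{j-1}-r_{j-1}=t_j\beta_j,\qquad u_0=p_0,\qquad u_n=r_n .
\end{equation}
In particular, $u_j^2-p_j^2=u_{j-1}^2-r_{j-1}^2$. Define $g_0=0$ and
\begin{align*}
g_j-g_{j-1}&=\tfrac12\big(|u_{j-1}|^2+|r_{j-1}|^2-|u_j|^2-|p_j|^2\big)\\
&=\tfrac14(1-|t_j|^2)\big(|\alpha_j|^2-|\beta_j|^2\big).
\end{align*}
Let $l$ minimize $g$. Multiplying $x$ by a unimodular constant does not change $g$, so we may assume $u_l\geqslant0$.

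Let $H$ be the sequence of Lemma~\ref{minimum} for the real vector $\re x$. The identities $2(\re\zeta)^2=|\zeta|^2+\re\zeta^2$ and $\re\zeta^2=|\zeta|^2-2(\im\zeta)^2$ show that, up to a constant,
\[
H_j=g_j+(\im u_j)^2 .
\]
Therefore $l$ also minimizes $H$.

If $l<n$, the inequality $g_{l+1}\geqslant g_l$ gives $|\beta_{l+1}|\leqslant|\alpha_{l+1}|$, and so
\[
|u_l-r_l|\leqslant|t_{l+1}|\,|u_l+r_l| .
\]
This implies $\re r_l\geqslant0$ if $u_l>0$, and $r_l=0$ if $u_l=0$. If $l=n$, then $r_l=u_l\geqslant0$. The same argument on the other side gives $\re p_l\geqslant0$. By Lemma~\ref{minimum}, $\re x=0$.

Now $H$ is constant, so every $u_j$ is real, while $p$ and $r$ are purely imaginary. By \eqref{rec}, $|\alpha_j|=|t_j||\beta_j|$ and $|\beta_j|=|t_j||\alpha_j|$. Hence all $\alpha_j,\beta_j$ vanish. It follows from \eqref{rec} that $u=p=r=0$, which contradicts $x\neq0$.
\end{proof}

\subsection{Revealing the configuration}
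Fix $\gamma\in[0,1)$. Let $\mathcal C_\gamma$ be the class of nonzero multi-affine polynomials $G(z_1,\dots,z_n)$, $n\geqslant0$, which have nonnegative coefficients and for which $w\mapsto G(\gamma\one+w)$ is Wick.

\begin{lemma}\label{class}
Let $G=G_0+z_1G_1\in\mathcal C_\gamma$, where $G_0,G_1$ depend only on $z_2,\dots,z_n$. Then $G(z)\neq0$ when $\re z_j>\gamma$ for all $j$. Moreover, for $\alpha,\beta\geqslant0$, each of $\alpha G_0+\beta z_1G_1$, $G_0$ and $G_1$ is either zero or in $\mathcal C_\gamma$.
\end{lemma}

\begin{proof}
Since $\gamma\geqslant0$, the polynomial $G(\gamma\one+w)$ has nonnegative coefficients, and Proposition~\ref{zerofree} applies.

For $\alpha>0$ we have $\alpha G_0+\beta z_1G_1=\alpha G(\beta z_1/\alpha,z_2,\dots,z_n)$, which comes from an affine substitution in $w_1$. A nonzero polynomial with nonnegative coefficients is positive at $z=(1+\gamma)\one$, so Lemma~\ref{closure} applies. The case $\alpha=0$ is a limit. Finally, take $(\alpha,\beta)=(1,0)$ or $(0,1)$ and set $w_1=1$.
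\end{proof}

\begin{proposition}\label{pick}
Let $G\in\mathcal C_\gamma$ and $f_1,\dots,f_n\in[-1,1]$. Put $r_0=(1-\gamma)/2$. Then
\[
\Lambda(s)=\log\frac{G(e^{sf_1},\dots,e^{sf_n})}{G(\one)},\qquad\Lambda(0)=0,
\]
is analytic for $|s|<r_0$, and $\im(\Lambda(s)/s)\geqslant0$ in the upper half of this disc. Consequently,
\begin{equation}\label{coef}
|\Lambda^{(k)}(0)|\leqslant\tfrac12(k-1)\,k!\,r_0^{2-k}\,\Lambda''(0),\qquad k\geqslant3 .
\end{equation}
\end{proposition}

\begin{proof}
For $|\zeta|<r_0$ we have $|e^{\zeta f_j}-1|\leqslant2|\zeta|<1-\gamma$. Thus $\phi(\zeta)=G(e^{\zeta f_1},\dots,e^{\zeta f_n})$ has no zeros in the disc and is positive on its real diameter. For any function with these two properties, let $\arg$ be the continuous argument that vanishes on the diameter.

Fix $s$ in the upper half-disc and put
\[
\tau=\frac{\re s}{\im s},\qquad\Psi(\phi)=|\phi(s)|\,e^{-\tau\arg\phi(s)} .
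\]
The inequality $\im(\Lambda(s)/s)\geqslant0$ is equivalent to $\Psi(\phi)\leqslant\phi(0)$. We prove the latter by induction on $n$. It is trivial for $n=0$.

Write $\phi=\phi_0+\phi_1$ according to $G=G_0+z_1G_1$. Multiplication by $e^{\zeta f_1}$ changes neither $\Psi$ nor the value at $0$. Hence Lemma~\ref{class} and the induction hypothesis give $\Psi(\phi_i)\leqslant\phi_i(0)$ for each nonzero $\phi_i$. It remains to show that
\begin{equation}\label{subadd}
\Psi(\phi)\leqslant\Psi(\phi_0)+\Psi(\phi_1)
\end{equation}
when both are nonzero.

By Lemma~\ref{class}, $\phi_0$ and all $\alpha\phi_0+\phi_1$ with $\alpha\geqslant0$ are zero-free in the disc. So $\phi_1/\phi_0$ omits $(-\infty,0]$. By continuity, $\arg\phi_1-\arg\phi_0$ and $\arg\phi-\arg\phi_0$ are the principal arguments of $\phi_1/\phi_0$ and $1+\phi_1/\phi_0$. Therefore both numbers $\delta_i=\arg\phi_i(s)-\arg\phi(s)$ lie in $(-\pi,\pi)$. For $|\delta|\leqslant\pi$,
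\[
e^{-\tau\delta}-\cos\delta+\tau\sin\delta=(1+\tau^2)\int_0^\delta\sin(\delta-u)\,e^{-\tau u}\,du\geqslant0 .
\]
Since $\sum_i|\phi_i(s)|\cos\delta_i=|\phi(s)|$ and $\sum_i|\phi_i(s)|\sin\delta_i=0$, we obtain
\[
|\phi(s)|=\sum_i|\phi_i(s)|(\cos\delta_i-\tau\sin\delta_i)\leqslant\sum_i|\phi_i(s)|\,e^{-\tau\delta_i}.
\]
This is \eqref{subadd}.

The bound \eqref{coef} is now Rogosinski's inequality for typically real functions \cite{Ro}. Indeed, $\Lambda(s)/s=\sum_kb_ks^k$ has real coefficients, and for $0<r<r_0$ and $k\geqslant1$,
\[
b_kr^k=\frac2\pi\int_0^\pi\im\frac{\Lambda(re^{i\theta})}{re^{i\theta}}\,\sin k\theta\,d\theta .
\]
As $|\sin k\theta|\leqslant k\sin\theta$, we get $|b_k|\leqslant kb_1r_0^{1-k}$. Finally, $b_{k-1}=\Lambda^{(k)}(0)/k!$.
\end{proof}

\subsection{From the kernel to Wick polynomials}
The link between product moments and derived kernels comes from the theory of reacting particles \cite{TZ,GPTZ}. We need it in both directions and for general $R$. Throughout, $0^0=1$.

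\begin{lemma}\label{moments}
Let $R$ be as in Definition~\ref{def} with $\kappa>0$, and put $F=R/\kappa$ and $q=1-1/\kappa$. If $\PP$ has the kernel derived from $R$, then counts in compact sets have all exponential moments, and
\begin{equation}\label{qwick}
\E\,q^{\#_U}=\Pf\big(F(a_i,a_j)\big)_{i<j},\qquad U=\bigcup_{i=1}^m(a_{2i-1},a_{2i}],
\end{equation}
for all $a_1<\dots<a_{2m}$ in $X$. Conversely, a point process which satisfies \eqref{qwick} and has correlation functions $\rho_k\leqslant C^k$ has the kernel derived from $R$.
\end{lemma}

\begin{proof}
Let $\varrho_k=\Pf[\KK(x_i,x_j)]_{i,j=1}^k$. Hadamard's inequality gives $|\varrho_k|\leqslant C^kk^{k/2}$ on compact sets, which proves the assertion about exponential moments. We claim that
\begin{equation}\label{series}
\Pf\big(F(a_i,a_j)\big)_{i<j}=\sum_{k\geqslant0}\frac{(q-1)^k}{k!}\int_{U^k}\varrho_k .
\end{equation}
Divide $U$ into intervals $(x_j,x_j']$ of lengths $\delta_j$. Since $F(x,x)=1$, adjacent repeated points do not affect the Pfaffian. We may therefore replace the list $(a_i)$ by $x_1,x_1',x_2,x_2',\dots$. In each pair, subtract the first row and column from the second. The resulting matrix is $J+Y$, where, uniformly as the mesh tends to zero,
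\[
\Pf Y_B=\Big(\prod_{j\in B}\delta_j\Big)\Big((-1/\kappa)^k\varrho_k\big((x_j)_{j\in B}\big)+o(1)\Big)
\]
for each set $B$ of $k$ pairs. Also $|\Pf Y_B|\leqslant C^kk^{k/2}\prod_{j\in B}\delta_j$. Thus (P1) and dominated convergence prove \eqref{series}.

The right side of \eqref{series}, with $\rho_k$ in place of $\varrho_k$, equals $\E q^{\#_U}$. This proves \eqref{qwick}. For the converse, apply inclusion--exclusion to the two series over the unions of $k$ separated intervals $I_1,\dots,I_k$ of length $\delta$. It gives $\int_{I_1\times\dots\times I_k}(\rho_k-\varrho_k)=O(\delta^{k+1})$. Hence $\rho_k=\varrho_k$ almost everywhere.
\end{proof}

Now let $\kappa\geqslant\frac12$, $\PP\in\D_\kappa$ and $\gamma=1-\frac1{2\kappa}$. Partition a compact interval $I\subset X$ into consecutive intervals, containing $N_1,\dots,N_n$ points. For $b>0$ define
\[
P_b(w)=\E\prod_{j=1}^n\Big(\frac{1+w_j/b}2(\gamma+b)^{N_j}+\frac{1-w_j/b}2(\gamma-b)^{N_j}\Big).
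\]
The $j$-th factor equals $1$ if $N_j=0$ and $\gamma+w_j$ if $N_j=1$. For bounded $w$, its modulus is at most $C^{N_j}$. The process is simple, so for every complex step function $w$, dominated convergence gives
\begin{equation}\label{limit}
P_b(w)\longrightarrow\E\prod_{x\in\xi\cap I}\big(\gamma+w(x)\big)
\end{equation}
along partitions adapted to $w$ whose mesh tends to zero. The convergence is locally uniform in the values of $w$.

\begin{lemma}\label{lattice}
For every partition, $G(z)=P_1(z-\gamma\one)$ belongs to $\mathcal C_\gamma$.
\end{lemma}

\begin{proof}
First take $b=1-\gamma$, so that $\gamma+b=1$ and $\gamma-b=q$. For a sign vector $\varepsilon$ we have $P_b(b\varepsilon)=\E q^{\#_U}$, where $U$ is the union of the intervals with $\varepsilon_j=-1$. By \eqref{values} and \eqref{qwick}, $w\mapsto P_b(bw)$ is Wick. For fine partitions $P_b(\one)\neq0$ by \eqref{limit}, so $P_b$ is Wick by Lemma~\ref{closure}.

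Apply this to finer and finer refinements of the given partition, with sign vectors that are constant on the original intervals. By \eqref{limit}, the values $P_b(\varepsilon)$ converge to $\E\prod_j(\gamma+\varepsilon_j)^{N_j}$. This is $P_1(\varepsilon)$ for the original partition. Hence $P_1$ is Wick.

In the variable $z_j$, the $j$-th factor of $G$ is
\[
\frac{(1-\gamma)(1+\gamma)^{N_j}+(1+\gamma)(\gamma-1)^{N_j}}2+\frac{(1+\gamma)^{N_j}-(\gamma-1)^{N_j}}2\,z_j .
\]
Both coefficients are nonnegative because $0\leqslant\gamma<1$.
\end{proof}

\begin{proof}[\bf The proof of Theorem~\ref{Th1}]
We may assume $\|f\|_\infty=1$. For a step function $f$, apply Proposition~\ref{pick} to the polynomials of Lemma~\ref{lattice}. Here $r_0=1/(4\kappa)$. By \eqref{limit}, $\Lambda^{(k)}(0)\to c_k(S_f)$, so \eqref{coef} gives \eqref{cum}. A general $f$ is an almost everywhere limit of step functions bounded by $1$ on a fixed compact interval $I$. Their linear statistics converge almost surely and are dominated by $\#_I$, so \eqref{cum} passes to the limit.

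Let $\psi$ be the characteristic function of the normalized statistic, and put $\Delta=\sqrt{\Var(S_f)}/(4\kappa)$. The function $\psi$ is entire. For $|t|\leqslant\Delta/6$, the bound \eqref{cum} gives
\[
\Big|\log\psi(t)+\frac{t^2}2\Big|\leqslant\frac{t^2}2\Big(\big(1-|t|/\Delta\big)^{-2}-1\Big)\leqslant\frac{3|t|^3}{2\Delta}\leqslant\frac{t^2}4 .
\]
Hence $|\psi(t)-e^{-t^2/2}|\leqslant\frac32\Delta^{-1}|t|^3e^{-t^2/4}$ in this range. Esseen's smoothing inequality now gives \eqref{BE}.
\end{proof}

\section{proof of theorem \ref{Th2}}\label{S3}

We embed a non-Gaussian discrete process in $\D_\kappa$. Let $\eta=(\eta_1,\dots,\eta_n)$ equal $(1,\dots,1)$ with probability $\frac12$, and otherwise consist of independent fair $\{0,1\}$-valued variables. Then $n^{-1}\sum_j(\eta_j-\frac34)$ converges in distribution, with all moments, to $\epsilon/4$, where $\epsilon$ is a fair sign.

Let $E_{ij}=\sgn(j-i)$ and $Y=\frac34I+\frac14E$. In size $k$ we have $\det(aI+bE)=\frac12\big((a+b)^k+(a-b)^k\big)$. Therefore
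\begin{equation}\label{eta}
\E\prod_{j\in B}\eta_j=\tfrac12\big(1+2^{-|B|}\big)=\det Y_B .
\end{equation}
Let $M$ be the antisymmetric $2n\times2n$ matrix with $M_{2i-1,2j}=Y_{ij}$ and with zero entries between indices of equal parity. Its Pfaffian on the pairs $\{2j-1,2j\}$, $j\in B$, is $\det Y_B$.

\subsection{The case $\kappa=0$}
Choose a real $\chi\in C_c^\infty(0,1)$ with $\int\chi^2=1$, and put
\[
\phi_{2j-1}(x)=\chi(x-j)\sin x,\qquad\phi_{2j}(x)=\chi(x-j)\cos x .
\]
The function $R(x,y)=\sum_{a,b}M_{ab}\phi_a(x)\phi_b(y)$ vanishes on the diagonal. Its derived kernel is $V(x)MV(y)^T$, where $V(x)$ has rows $(\phi_a(x))_a$ and $(-\phi_a'(x))_a$. For $x\in(j,j+1)$, only the $j$-th $2\times2$ block of $V(x)$ can be nonzero, and its determinant is $\chi(x-j)^2$.

Thus $\Pf[\KK(x_i,x_j)]$ vanishes if two points lie in the same unit interval. If there is one point $x_j$ in each $(j,j+1)$ with $j\in B$, it equals $\det Y_B\prod_{j\in B}\chi(x_j-j)^2$. By \eqref{eta}, these are the correlation functions of the process which places $\eta_j$ points in $(j,j+1)$, at independent positions with density $\chi(\cdot-j)^2$. The count in $[1,n+1]$ is $\sum_j\eta_j$. Its mean is $3n/4$, its variance is asymptotic to $n^2/16$, and its normalized limit is $\epsilon$.

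\subsection{The case $0<\kappa<\frac12$}
We first construct a signed measure satisfying \eqref{qwick}, and then prove that it is positive.

Let $\mu$ be the signed Wick measure on $\sigma_1,\dots,\sigma_{2n}$ whose even moments are the principal Pfaffians of $J-M/\kappa$. Each nonzero moment is, up to sign, a minor of $I-Y/\kappa$. The difference of rows $i<i'$ of this matrix has bounded entries and vanishes outside the columns $i,\dots,i'$. Its $\ell^1$ norm is therefore at most $C2^{i'-i}$. Subtracting consecutive rows of a minor, and bounding the determinant by the product of the $\ell^1$ norms of the rows, we find that all moments are at most $C^n$. Hence the total variation satisfies $\|\mu\|\leqslant C^n$. Here and below, $C$ depends only on $\kappa$.

Place $\sigma_i$ at the integer $i$. Given these spins, interpolate them to a path $\sigma(x)$, constant outside $[1,2n]$, independently on the unit intervals:
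\begin{itemize}
\item on a \emph{cell} $[2j-1,2j]$, use one uniformly placed sign change if the end spins differ, and none otherwise;
\item on a \emph{gap} $[2j,2j+1]$, use a Poisson process of sign changes of intensity $\lambda$, conditioned to have the required parity.
\end{itemize}
Add observation points one at a time. In either kind of interval, the conditional mean of a new spin is an odd function of its two neighbours, and hence a linear function of them. By Lemma~\ref{closure}(b), the spins at any finite set of points satisfy \eqref{wick}. The function $F(x,y)=\langle\sigma(x)\sigma(y)\rangle$ is continuous on $\{x\leqslant y\}$, and smooth on each closed piece cut out by the lines $x\in\mathbb Z$ and $y\in\mathbb Z$.

Retain each sign change independently with probability $2\kappa$. This defines a signed measure $\PP_n$ of mass one on finite configurations. Since $1-2\kappa+2\kappa q=-1$, it satisfies \eqref{qwick} with this $F$.

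Take for $U$ the union of the cells indexed by $B$. By (P1) and \eqref{eta},
\[
\int q^{\#_U}\,d\PP_n=\sum_{B'\subset B}(q-1)^{|B'|}\det Y_{B'}=\E\prod_{j\in B}q^{\eta_j}.
\]
The retained counts in the cells therefore have exactly the law of $\eta$. This law gives mass at least $2^{-n-1}$ to every vector in $\{0,1\}^n$.

Consider next a gap whose end spins have product $s$. With respect to the Poisson process of intensity $2\kappa\lambda$, its retained points have density
\[
\frac{1+s(-1)^ke^{-2(1-2\kappa)\lambda}}{1+se^{-2\lambda}}=1+O\big(e^{-2(1-2\kappa)\lambda}\big),
\]
where $k$ is their number. Let $\mathbb Q_n$ place $\eta_j$ uniform points in the $j$-th cell, and independent Poisson processes of intensity $2\kappa\lambda$ in the gaps. Integrating the product of the gap densities against $\mu$, we obtain
\[
\Big|\frac{d\PP_n}{d\mathbb Q_n}-1\Big|\leqslant2^{n+1}\|\mu\|\,Cn\,e^{-2(1-2\kappa)\lambda}
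\]
whenever $ne^{-2(1-2\kappa)\lambda}$ is small. Take $\lambda=bn$, with $b$ large in terms of $\kappa$. Since $\kappa<\frac12$, the right side tends to zero. Thus $\PP_n$ is a probability measure for large $n$, and its correlation functions are at most twice those of $\mathbb Q_n$.

Choose a smooth increasing homeomorphism $h$ of $\R$ which fixes the integers and has all its derivatives zero there. Moving the points by $h^{-1}$ replaces $F$ by $F(h(x),h(y))$, which has the regularity required in Definition~\ref{def}. By the converse part of Lemma~\ref{moments}, the resulting process belongs to $\D_\kappa$. Its count in $I_n=[1,2n]$ is unchanged.

Under $\mathbb Q_n$, this count is $\sum_j\eta_j$ plus an independent Poisson variable of mean $2\kappa bn(n-1)$. Hence
\[
\frac{\#_{I_n}-\E_{\mathbb Q_n}\#_{I_n}}n\longrightarrow\frac\epsilon4+\sqrt{2\kappa b}\,\mathcal N
\]
in distribution and with all moments, where $\mathcal N$ is a standard normal variable independent of $\epsilon$. The density tends to $1$ uniformly, so the same holds under $\PP_n$. The mean and the variance are both of order $n^2$, and the limit has a nonzero fourth cumulant. This completes the proof of Theorem~\ref{Th2}.\hfill$\Box$

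\section{CLT for stationary Pfaffian processes}\label{S4}

Let $\PP$ be as in Theorem~\ref{Th3}, and write $V(L)=\Var(\#_{(0,L]})$. By \eqref{qwick}, $R(x,y)=\kappa F(y-x)$, where now
\[
F(x)=\E q^{\#_{(0,x]}},\qquad F\in C^2[0,\infty),\qquad|F|\leqslant1 .
\]
Put $a(x)=-\kappa F'(|x|)$. This function is even and locally Lipschitz, and $a(0)=\rho$. The two-point function is $\rho_2(0,x)=\rho^2+\kappa^2(FF''-F'^2)(x)$ for $x>0$. Integration by parts gives
\[
V(L)=(1+2\kappa)\rho L-4\int_0^L(L-x)a(x)^2\,dx-\kappa^2\big(1-F(L)^2\big).
\]
Since $V\geqslant0$, we have $a\in L^2(\R)$ and $v:=(1+2\kappa)\rho-2\|a\|_2^2\geqslant0$. Thus
\begin{equation}\label{var}
V(L)=vL+4\int_0^\infty\min(x,L)\,a(x)^2\,dx-\kappa^2\big(1-F(L)^2\big),
\end{equation}
and $V(L)/L\to v$. It remains to determine when $v=0$.

\subsection{The case $\kappa>\frac12$}

\begin{proposition}\label{above}
If $\kappa>\frac12$, then $v>0$.
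\end{proposition}

\begin{proof}
Here $|q|<1$. Put $\bar F(x)=\E|q|^{\#_{(0,x]}}$. By stationarity,
\[
\bar F(x)-\bar F(x+h)=\E\Big[|q|^{\#_{(-x,0]}}\big(1-|q|^{\#_{(0,h]}}\big)\Big].
\]
This is nonnegative and nonincreasing in $x$. Hence $g=-\bar F'$ is nonincreasing with $\int_0^\infty g\leqslant1$, and so $xg(x)\leqslant1$. Moreover,
\[
|F(x)-F(x+h)|\leqslant\frac2{1-|q|}\big(\bar F(x)-\bar F(x+h)\big).
\]
Thus $|a|\leqslant Cg$ almost everywhere on $(0,\infty)$, and $\int_0^\infty xa(x)^2\,dx<\infty$.

Suppose that $v=0$. By \eqref{var}, $V$ is bounded. In particular $\#_{(0,L]}\to\infty$ in probability, and $F(L)\to0$.

We use the observation of Aizenman, Goldstein and Lebowitz \cite{AGL} that bounded fluctuations produce a periodic factor. Let $\theta_L$ be the shift, and put $Y_t=\#_{(0,t]}-\rho t$. Then $Y_{t+L}=Y_L+Y_t\circ\theta_L$. A weak $L^2$ limit point $W$ of $T^{-1}\int_0^TY_t\,dt$ therefore satisfies $W-W\circ\theta_L=Y_L$. Since counts are integers, $\omega=e^{2\pi iW}$ satisfies
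\[
\omega\circ\theta_L=e^{2\pi i\rho L}\omega .
\]

Let $Q=q^{\#_U}$, where $U$ is a finite union of bounded intervals. By \eqref{qwick} and $F(L)\to0$, we have $\E[Q\cdot Q\circ\theta_L]\to(\E Q)^2$. As $\rho>0$, it follows that
\[
\frac1T\int_0^Te^{-2\pi i\rho L}\,Q\circ\theta_L\,dL\longrightarrow0\quad\text{in }L^2(\PP).
\]
The inner product of this average with $\omega$ is $\E[Q\bar\omega]$ for every $T$. So $\omega$ is orthogonal to all such $Q$.

On the other hand, these variables span a dense subspace of $L^2(\PP)$. Indeed, let $z$ be a step function with values in $[0,1]$, equal to $1$ outside a compact interval. As in \eqref{limit}, $\prod_{x\in\xi}z(x)$ is the $L^2$ limit of the products
\[
\prod_j\Big(1+(z_j-1)\frac{1-q^{N_j}}{1-q}\Big),
\]
which lie in the span. The functions $\prod_{x\in\xi}z(x)$ form a multiplicative class generating the $\sigma$-algebra, so their span is dense. Hence $\omega=0$, which contradicts $|\omega|=1$.
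\end{proof}

\subsection{The case $\kappa=\frac12$}
We need a continuous version of Lemma~\ref{minimum}.

\begin{lemma}\label{contmin}
Let $\kappa=\frac12$. Let $w\in C^1[\alpha,\beta]$ be real, extended by zero, and put $\phi=a*w$. Then
\[
H(t)=\int_\alpha^t(w-\phi)\,\phi'
\]
has a minimizer $t$ on $[\alpha,\beta]$ at which $\phi(t)$ lies in the closed interval between $w(t-)$ and $w(t+)$.
\end{lemma}

\begin{proof}
Take equally spaced points $\alpha=t_0<\dots<t_n=\beta$. Since $q=-1$, the spins $\sigma_j=\sigma_0(-1)^{\#_{(t_0,t_j]}}$, with $\sigma_0$ an independent fair sign, have a Wick probability law. Its matrix is $K_{ij}=\sgn(j-i)F(|t_j-t_i|)$.

Put $w_j=w(t_j)$ for $0\leqslant j<n$, and $w_{-1}=w_n=0$. Let $\tilde w$ equal $w_j$ on $[t_j,t_{j+1})$ and zero elsewhere, and let $\tilde\phi=a*\tilde w$. Apply Lemma~\ref{minimum} to $x_j=w_j-w_{j-1}$. Summation by parts gives $y_j=2\tilde\phi(t_j)-w_{j-1}-w_j$. Hence
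\[
p_j=2\big(\tilde\phi(t_j)-w_{j-1}\big),\qquad r_j=2\big(\tilde\phi(t_j)-w_j\big),\qquad H_j=8\int_\alpha^{t_j}(\tilde w-\tilde\phi)\,\tilde\phi' .
\]
So at some minimizer $l$, the value $\tilde\phi(t_l)$ lies between $w_{l-1}$ and $w_l$. As $n\to\infty$, the functions $\tilde w,\tilde\phi,\tilde\phi'$ converge uniformly on $[\alpha,\beta)$ to $w,\phi,\phi'$. Any limit point of the points $t_l$ has the required property.
\end{proof}

\begin{proposition}\label{sine}
If $\kappa=\frac12$ and $v=0$, then $a(x)=\dfrac{\sin\pi\rho x}{\pi x}$.
\end{proposition}

\begin{proof}
We first show that convolution with $a$ is a projection. The kernel $a(x-y)$ defines a compact self-adjoint operator on $L^2[0,L]$. Suppose that it has an eigenvalue $\lambda\notin[0,1]$, with a real eigenfunction $w$. Then $w\in C^1[0,L]$, and in Lemma~\ref{contmin} we have $\phi=\lambda w$ on $[0,L]$ and
\[
H=\tfrac12\lambda(1-\lambda)w^2+\text{const}.
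\]
The minimizers of $H$ maximize $|w|$. At such a point, $\lambda w(t)$ does not lie between $0$ and $w(t)$, contrary to the lemma.

All these operators thus have spectrum in $[0,1]$. Hence the Fourier transform $\hat a(k)=\int a(x)e^{-ikx}dx$ satisfies $0\leqslant\hat a\leqslant1$ almost everywhere. As $a$ is continuous and $\hat a\geqslant0$, we have $\int\hat a=2\pi\rho$. The equation $v=0$ says that $\int\hat a^2=2\pi\rho$. Therefore $\hat a$ is the indicator of a symmetric set $\Omega$ of measure $2\pi\rho$, and $Aw=a*w$ is an orthogonal projection.

For real $w$ in the Sobolev space $H^1(\R)$, put
\[
\phi=Aw,\qquad\psi=w-\phi,\qquad H(t)=\int_{-\infty}^t\psi\phi' .
\]
We claim that for every $\delta>0$ there is a point $t$ with
\begin{equation}\label{approxmin}
|\psi(t)|\leqslant\delta,\qquad H(t)\leqslant\inf H+\delta .
\end{equation}
For $w\in C_c^\infty$ this follows from Lemma~\ref{contmin} on large intervals. It extends to $H^1(\R)$ because $\psi$ and $H$ depend continuously on $w$, from the Sobolev norm to the supremum norm.

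Suppose that $\Omega$ is not almost everywhere equal to $[-\pi\rho,\pi\rho]$. Then there are $0<k<k'$ such that $k$ is a density point of $\R\setminus\Omega$ and $k'$ is a density point of $\Omega$. Choose a Schwartz function $\chi$ with $0\leqslant\chi\leqslant\chi(0)=1$ and with $\hat\chi$ compactly supported. Apply \eqref{approxmin} to $w=\psi+\phi$, where
\[
\psi=(I-A)\big[\chi(\varepsilon t)\cos kt\big],\qquad\phi=-A\big[\chi(\varepsilon t)\cos k't\big].
\]
The Fourier transforms of the two brackets are $O(1/\varepsilon)$, and are supported within $O(\varepsilon)$ of $\pm k$ and $\pm k'$ respectively. By the choice of $k$ and $k'$, the projections change them by $o(1)$ in $L^1$ as $\varepsilon\to0$. In the formula
\[
H(t)=\frac1{4\pi^2}\iint\hat\psi(u)\hat\phi(u')\,\frac{u'}{u+u'}\,e^{i(u+u')t}\,du\,du',
\]
the denominator stays away from zero. Consequently, uniformly in $t$, we have $\psi(t)=\chi(\varepsilon t)\cos kt+o(1)$ and
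\[
H(t)=-\frac{k'\chi(\varepsilon t)^2}{k'^2-k^2}\big(k'\cos kt\cos k't+k\sin kt\sin k't\big)+o(1).
\]
Thus $H(0)=-k'^2/(k'^2-k^2)+o(1)$, whereas
\[
H(t)\geqslant-\frac{k'(k'\delta+k)}{k'^2-k^2}+o(1)\qquad\text{whenever }|\psi(t)|\leqslant\delta .
\]
Since $k<k'$, this contradicts \eqref{approxmin} for small $\delta$ and $\varepsilon$.
\end{proof}

\subsection{CLT for step functions}

\begin{proof}[\bf The proof of Theorem~\ref{Th3}]
If $v>0$, then (i) holds by \eqref{var}. If $v=0$, Propositions~\ref{above} and~\ref{sine} show that $\kappa=\frac12$ and $R(x,y)=\frac12-IS(\rho(y-x))$. The correlation functions determine the process, since counts have exponential moments. So $\PP$ is $\mathrm{Sine}_1$ with intensity $\rho$, and \eqref{var} gives $V(L)=\frac2{\pi^2}\log L+O(1)$.

Let $\varphi$ have jumps $d_i$ at the points $x_i$. Then $\sum_id_i=0$, and
\[
\Var(S_{\varphi_L})=-\frac12\sum_{i\neq j}d_id_j\,V\big(L|x_i-x_j|\big).
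\]
This is asymptotic to $v\|\varphi\|_2^2\,L$ in case (i), and to $\pi^{-2}\big(\sum_id_i^2\big)\log L$ in case (ii). In both cases it diverges, and Theorem~\ref{Th1} applies.
\end{proof}

\begin{remark}
Theorem~\ref{Th2} does not prevent individual processes below the threshold from being Gaussian. For instance, $\mathrm{Sine}_4$ is obtained by keeping every second point of $\mathrm{Sine}_1$; see \cite{CL,Fo}. Its statistic $S_{\varphi_L}$ then differs from half that of $\mathrm{Sine}_1$ by at most the total variation of $\varphi$. Hence Theorem~\ref{Th3} implies both cases of \cite[Theorem 1.3]{WX}. We do not classify the stationary processes with $\kappa<\frac12$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AGL}
M. Aizenman, S. Goldstein, J. L. Lebowitz.
Bounded fluctuations and translation symmetry breaking in one-dimensional particle systems.
J. Stat. Phys. 103 (2001), 601--618.

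\bibitem{CL}
O. Costin, J. L. Lebowitz.
Gaussian fluctuation in random matrices.
Phys. Rev. Lett. 75 (1995), 69--72.

\bibitem{EF}
A. Eremenko, A. Fryntov.
Stability in the Marcinkiewicz theorem.
J. Math. Phys. Anal. Geom. 17 (2021), 463--467.

\bibitem{FS}
W. FitzGerald, N. Simm.
Fluctuations and correlations for products of real asymmetric random matrices.
arXiv:2109.00322.

\bibitem{FTZ}
W. FitzGerald, R. Tribe, O. Zaboronski.
Asymptotic expansions for a class of Fredholm Pfaffians and interacting particle systems.
arXiv:2107.14504.

\bibitem{Fo}
P. J. Forrester.
Log-gases and random matrices.
Princeton University Press, Princeton, NJ, 2010.

\bibitem{GPTZ}
B. Garrod, M. Poplavskyi, R. Tribe, O. Zaboronski.
Examples of interacting particle systems on $\mathbb Z$ as Pfaffian point processes: annihilating and coalescing random walks.
Ann. Henri Poincar\'e 19 (2018), 3635--3662.

\bibitem{GF}
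E. V. Glinyanaya, V. V. Fomichov.
Limit theorems for the number of clusters of the Arratia flow.
Theory Stoch. Process. 23 (2018).

\bibitem{HL}
O. J. Heilmann, E. H. Lieb.
Theory of monomer-dimer systems.
Comm. Math. Phys. 25 (1972), 190--232.

\bibitem{Ka}
V. Kargin.
On Pfaffian random point fields.
J. Stat. Phys. 154 (2014), 681--704.

\bibitem{LPRS}
J. L. Lebowitz, B. Pittel, D. Ruelle, E. R. Speer.
Central limit theorems, Lee--Yang zeros, and graph-counting polynomials.
arXiv:1408.4153.

\bibitem{MS}
S. Matsumoto, T. Shirai.
Correlation functions for zeros of a Gaussian power series and Pfaffians.
Electron. J. Probab. 18 (2013), no. 49.

\bibitem{MiS}
M. Michelen, J. Sahasrabudhe.
Central limit theorems and the geometry of polynomials.
arXiv:1908.09020.

\bibitem{Ni}
A. Nikeghbali.
Independent random variables, individual eigenvalues and spacings in beta ensembles.
arXiv:2612.45702.

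\bibitem{Pu}
K. Purbhoo.
Total nonnegativity and stable polynomials.
Canad. Math. Bull. 61 (2018), 836--847.

\bibitem{Ro}
W. Rogosinski.
\"Uber positive harmonische Entwicklungen und typisch-reelle Potenzreihen.
Math. Z. 35 (1932), 93--121.

\bibitem{Sn}
P. \'Sniady.
Pfaffian structure of basin walls for coalescing particles.
arXiv:2602.22885.

\bibitem{So1}
A. B. Soshnikov.
Gaussian fluctuation for the number of particles in Airy, Bessel, sine, and other determinantal random point fields.
J. Stat. Phys. 100 (2000), 491--522.

\bibitem{TZ}
R. Tribe, O. Zaboronski.
Pfaffian formulae for one dimensional coalescing and annihilating systems.
Electron. J. Probab. 16 (2011), 2080--2103.

\bibitem{WX}
K. Wang, M. Xu.
Gaussian limit for Pfaffian point processes.
arXiv:2504.14487.

\end{thebibliography}
\end{document}
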